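# How Much Must One Know to Break Commitments Well?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal commitment problem of Hüyük, Qian and van der Schaar, an experiment costs money at every step and pays only if it reaches its horizon τ and passes a known success criterion. The experimenter may abandon it and launch another. We ask how much is lost by knowing nothing about the outcome distribution. We assume i.i.d. observations, allow a design to be relaunched, and compare expected loss (cost plus forgone reward) with that of an oracle who knows the distribution.

For one design, the best possible ratio is Θ(log τ / log log τ) in the worst case over criteria. If the criterion ignores the order of the subjects, the ratio is an absolute constant. For such criteria, one policy keeps a bounded ratio everywhere and is within 1+ε of the oracle whenever abandonment speeds the oracle up by a large enough factor. With K such designs, the worst-case ratio is Θ(K).

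The results for order-invariant criteria rest on an inequality: if a complete experiment succeeds with probability p, abandoning and relaunching speeds up success by a factor of at most 1+log(1/p). This is sharp to within an additive 1 for long horizons. Our guarantees concern sampling cost. The constants are large, and the policies are not computationally efficient.

## 1 Introduction

A clinical trial consumes resources with every patient, but it produces a result only at its final analysis. A sponsor who sees discouraging data can stop, switch to another population, or start again. Hüyük et al. (2023) formalize this choice as the *optimal commitment problem* (OCP). They describe the optimal policy for one Gaussian experiment and propose a heuristic, Bayes-OCP, for choosing among subpopulations. The heuristic needs a prior and an outcome model, and they leave performance guarantees open.

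There is an obstacle to any guarantee without a model. The process ends at the first success, so the experimenter must learn what a promising experiment looks like *without ever seeing a successful one*. Moreover, the rules to choose from are arbitrary functions of the whole history. This leads to our question: *How close can an experimenter who knows only the success criterion come to one who also knows the outcome distribution?*

**Contributions** We answer the question for finite menus of designs with i.i.d. observations and relaunches, measuring performance by cost plus forgone reward (Section 2).

First, we bound the value of breaking commitments when the criterion is *symmetric*, that is, invariant under reordering the subjects (Section 3). This also bounds false discoveries by the expected sampling budget, however many experiments are launched.

Second, we give policies that need no prior and no outcome model (Section 4). For one design, they lose a factor O(log τ / log log τ) for arbitrary criteria and O(1) for symmetric ones. In the symmetric case the factor can be brought close to 1 when abandonment is valuable enough.

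Third, we prove that the dependence on τ for one arbitrary design, and the dependence on the number of symmetric designs, are both optimal.

## 2 Optimal commitment without a prior

**Experiments** A meta-experimenter has a finite menu Ψ of designs ψ=(X,τ,ρ). Here X is a union of atomic populations from a finite set 𝒳, τ≥2 is a horizon, and ρ is a measurable {0,1}-valued function of τ observations. An experiment with design ψ costs $C_\psi>0$ per observation. It pays $R_\psi>0$ if it is completed and ρ=1.

Each observation records a subject's atomic population and outcome. Observations are i.i.d. from a law $P_\psi$, which is determined by known population proportions and by *unknown, arbitrary* outcome distributions.

After any observation, the meta-experimenter may continue, quit, or launch any design afresh, including the current one. Old data may guide decisions but never enter a new experiment's criterion. The process ends on quitting or at the first success. Since τ≥2, *pilot* observations can be bought by launching experiments and abandoning them after one step.

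**Objective** Let G be the reward received minus the total cost. Put $\bar R=\max_\psi R_\psi$ and $\Delta_\psi=\bar R-R_\psi$. The *loss* is $\bar R-G\ge0$, so minimizing expected loss is the objective of OCP. We use loss because the oracle's utility can be zero, which makes ratios of utilities uninformative.

**Rules** Fix a design. A *rule* is a stopping time $T\in\{1,\dots,\tau\}$ of its observations. Define

$$p=\mathbb E\rho,\qquad s(T)=\mathbb E[\rho\,1\{T=\tau\}],\qquad H^*=\inf_T\frac{\mathbb ET}{s(T)},\qquad S=\frac{\tau/p}{H^*}.$$

By Wald's identity, repeating T until success takes $\mathbb ET/s(T)$ observations on average. Thus S is the *speed-up* that breaking commitments gives over always keeping them. For p>0 we have $H^*\ge\max\{\tau,1/p\}$ and $1\le S\le\tau$. For p=0 we have $H^*=\infty$.

**Proposition 1 (Oracle).** *If the outcome distributions are known, the infimum of the expected loss over all policies is*

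$$\mathrm{OPT}=\min\Big\{\bar R,\ \min_\psi\big(\Delta_\psi+C_\psi H_\psi^*\big)\Big\}.$$

A policy whose expected loss is always at most r·OPT is therefore within a factor r of the Bayes-optimal policy under every prior at once.

All proofs are in Appendix A. Logarithms are natural, and c denotes absolute positive constants.

## 3 Warm-up: What is breaking a commitment worth?

For arbitrary criteria the speed-up can be of order τ. This happens, for example, when success has probability 1/τ and is decided by the first observation. Standard fixed-sample tests are symmetric, and for them the speed-up is at most logarithmic in 1/p.

**Theorem 1 (Logarithmic value).** *For every symmetric criterion and every outcome distribution with p>0,*

$$S\le 1+\log(1/p).$$

*For each $p\in(0,1)$ and τ, some symmetric design has $S\ge\tau(1-p^{1/\tau})/(1-p)$, which tends to $\log(1/p)/(1-p)$ as τ→∞. For the one-sided Gaussian Z-test with $p=\mathbb P\{\mathcal N(0,1)>z\}$ and z>0 fixed, $\liminf_{\tau\to\infty}S\ge z^2/2$.*

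Since $z^2/2\sim\log(1/p)$, the Z-test used by Hüyük et al. is extremal to leading order as p→0. At the other end, an oracle running a symmetric design with 80% power gains a factor of at most 1.23 by abandonment.

The theorem also gives a form of error control. Let $T^i$ be the length of the i-th experiment launched and $\tau^i$ its horizon.

**Corollary 1 (Error control by budget).** *Suppose every design whose null hypothesis is true has a symmetric criterion with p≤α. Then, under every policy,*

$$\mathbb P\{\text{false discovery}\}\le\alpha\big(1+\log(1/\alpha)\big)\;\mathbb E\sum_i T^i/\tau^i .$$

*For $\alpha\in(0,1)$, no coefficient smaller than $\alpha\log(1/\alpha)/(1-\alpha)$ is valid for all horizons.*

Thus an experiment abandoned after 1% of its horizon can be counted as 1% of an experiment, provided the level is inflated by a logarithmic factor.

## 4 A prior-free algorithm

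We begin with arbitrary criteria. Call κ≥1 a *pilot price* if, for every B, spending at most κB supplies $\lfloor B/C_\psi\rfloor$ i.i.d. observations from each $P_\psi$. The samples for different designs may overlap.

The value κ=|Ψ| always works. If each atomic population is the target of some design, then $\kappa=|\mathcal X|\max_\psi C_\psi/\min_\psi C_\psi$ works too: sample the atomic populations separately and mix the samples.

**Theorem 2 (Arbitrary criteria).** *Let $\bar\tau$ be the largest horizon and $k=2\log(32\bar\tau^2|\Psi|)$. There is a policy such that, for all outcome distributions,*

$$\mathbb E[\text{loss}]\le c\,\kappa\,\frac{k}{\log k}\cdot\mathrm{OPT}.$$

Bayes-OCP is designed for the menu of all $2^{|\mathcal X|}-1$ subpopulations. On that menu, with costs of comparable size, this ratio is polynomial in |𝒳| and log τ.

Symmetry removes the horizon from the bound.

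**Theorem 3 (Symmetric criteria).** *Suppose all criteria are symmetric, and let $0<\varepsilon\le1/4$. There is a policy such that, for all outcome distributions:*

*(i) $\mathbb E[\text{loss}]\le c\,|\Psi|\,\varepsilon^{-2}\,\mathrm{OPT}$.*

*(ii) $\mathbb E[\text{loss}]\le(1+c\varepsilon)\,\mathrm{OPT}$ if $\mathrm{OPT}=\bar R$, or if OPT is attained by a design with speed-up $S\ge S_1$.*

*The threshold $S_1$ depends only on ε and |Ψ|.*

In the second case of (ii), the policy recovers almost all of an arbitrarily large speed-up before its first success. By Theorem 1, this case arises only when success is rare.

**Theorem 4 (Lower bounds).**

*(i) For every sufficiently large τ, there is a menu with one design of horizon τ on which every policy has expected loss at least $c\,(\log\tau/\log\log\tau)\,\mathrm{OPT}$ for some outcome distribution.*

*(ii) For every K, there is a menu of K symmetric designs on which every policy has expected loss at least $(K/6)\,\mathrm{OPT}$ for some outcome distributions.*

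The upper bounds use two *learners*. Each receives a design and a target H, reads pilot observations, and either returns a rule or declines. Call a rule *H-good* if $\mathbb ET\le H\,s(T)$.

**Proposition 2 (General learner).** *Let H≥τ, $0<\eta\le1/16$ and $k\ge2\log(2\tau^2/\eta)$. There is a learner that uses at most $cHk/\log k$ observations and has the following properties for every distribution.*

*(a) With probability at least 1−η, it declines or returns a $\sqrt k\,H$-good rule.*

*(b) If $H\ge10^7H^*$, it returns a rule with probability at least 15/16.*

Backward induction with fresh data at each of log τ interim looks would cost an extra logarithm. We avoid this by assigning data according to the *size of the value being estimated*. A very promising history can afford a long stretch without a look. Its value then depends only on data reserved for later looks, and one data set can serve all earlier looks.

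**Proposition 3 (Symmetric learner).** *For each $\eta\in(0,1/8]$ there are $S_0(\eta)$ and a learner for symmetric criteria that uses at most ηH observations and declines if H<τ. For every distribution, with probability at least 1−η, both of the following hold.*

*(a) Any returned rule is H-good.*

*(b) If $S\ge S_0(\eta)$ and $(1+\eta)H^*\le H\le\tau p^{-9/8}$, a rule is returned.*

This learner estimates conditional power by joining the current history to pilot completions. The inequality behind Theorem 1 converts an L² error in this estimate into an error bound for *all rules simultaneously*.

To *run a rule with allowance H* means to repeat it until success, launching no new experiment once 4H observations have been used.

**Algorithm 1**

Start with $B=B_0=\min\{\bar R,\min_\psi C_\psi\tau_\psi\}$. Repeat the following steps, stopping at any success.

1. If $B\ge\bar R$, quit.
2. Set $H_\psi=(B-\Delta_\psi)/C_\psi$. Call ψ *eligible* if $H_\psi\ge\tau_\psi$.
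3. Use one of two versions.
   - *Arbitrary criteria* (ε=1/2). Buy one shared pilot. Apply Proposition 2 to each eligible design, with target $H_\psi$, $\eta=1/(16|\Psi|)$ and k as in Theorem 2. Run each returned rule with allowance $\sqrt k\,H_\psi$.
   - *Symmetric criteria* ($\delta=\varepsilon^2/|\Psi|$). For each eligible design:
     - (a) Conduct $\lfloor\delta H_\psi/\tau_\psi\rfloor$ complete experiments.
     - (b) Apply Proposition 3 with target $\delta H_\psi$ and η=1/8. Run any returned rule with allowance $\delta H_\psi$.
     - (c) Apply Proposition 3 with target $H_\psi$ and η=δ. Run any returned rule with allowance $H_\psi$.
4. Replace B by (1+ε)B.

## 5 Related work

**Optimal commitment** The model and the question of guarantees come from Hüyük et al. (2023). Their theory concerns a single Gaussian experiment without relaunches. We know of no earlier competitive guarantee for OCP with general criteria and distributions. Futility stopping by conditional power goes back to Lan et al. (1982).

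**Restarts and search** With known distributions, $1/H^*$ is an index of the kind studied by Gittins (1979), and Proposition 1 is a standard renewal argument. Lai et al. (2011) and Katehakis et al. (2026) find optimal abandonment rules for a search among populations with two known densities.

Luby et al. (1993) show that an unknown run-time distribution costs a logarithmic factor when restarting a black-box algorithm. Guo et al. (2026) determine the best ratio for deciding when to quit, against an oracle who knows the success probability, when a failed attempt reveals nothing else. In both of these models the interim data carry no information beyond the absence of success. Learning to use such information is the main difficulty here.

**Learning to stop** Our learners build on sampled backward induction (Broadie and Glasserman, 1997; Kearns et al., 2002). The telescoping sum in Proposition 2 is in the spirit of multilevel Monte Carlo (Giles, 2008). Goel et al. (2017) learn stopping rules from classes of bounded VC dimension, and Goldberg and Chen (2018) approximate general stopping problems with a conditional simulator. We need relative accuracy over all rules, from a pilot comparable to, or much shorter than, the oracle's wait for one success.

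**Error control and incentives** Bates et al. (2022) and Chugg et al. (2026) design contracts under which null experiments are unprofitable. Corollary 1 instead bounds how far existing fixed-sample tests can be exploited.

**Proof techniques** Lemma 1 starts a copy of a stopping rule at every observation, a device used by Lorden (1971). It counts the surviving copies by an argument of the type due to Khas'minskii (1959). The entropy bound (3) is the standard one for conditioned product measures (Csiszár, 1984).

## 6 Conclusion

With i.i.d. observations and relaunches, ignorance of the outcome distribution costs a factor Θ(log τ / log log τ) for one design in the worst case, and only a constant for a symmetric one. Two questions remain. Can efficient policies achieve these ratios, with moderate constants, for the usual test statistics? Is the example in Theorem 1 exactly extremal, so that $S\le\tau(1-p^{1/\tau})/(1-p)$ for every symmetric criterion?

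## References

Bates, S., Jordan, M. I., Sklar, M., and Soloff, J. A., "Principal-agent hypothesis testing," arXiv:2205.06812, 2022.

Broadie, M. and Glasserman, P., "Pricing American-style securities using simulation," *J. Econ. Dyn. Control*, 1997.

Chugg, B., Ghosh, A., and Ramdas, A., "Principal-agent hypothesis testing under adaptive experimentation," arXiv:2610.38872, 2026.

Csiszár, I., "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, 1984.

Giles, M. B., "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

Gittins, J. C., "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, 1979.

Goel, K., Dann, C., and Brunskill, E., "Sample efficient policy search for optimal stopping domains," arXiv:1702.06238, 2017.

Goldberg, D. A. and Chen, Y., "Polynomial time algorithm for optimal stopping with fixed accuracy," arXiv:1807.02227, 2018.

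Guo et al., "How many failures to allow before abandoning a task," arXiv:2604.23581, 2026.

Hüyük, A., Qian, Z., and van der Schaar, M., "When to make and break commitments?" in *Proc. Int. Conf. Learn. Representations*, 2023.

Katehakis, M. N., Ross, S. M., and Zhao, T., "Finding a population having the better distribution: Theory and sequential search," arXiv:2612.41060, 2026.

Kearns, M., Mansour, Y., and Ng, A. Y., "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, 2002.

Khas'minskii, R. Z., "On positive solutions of the equation 𝔄u+Vu=0," *Theory Probab. Appl.*, 1959.

Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G., "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, 2011.

Lan, K. K. G., Simon, R., and Halperin, M., "Stochastically curtailed tests in long-term clinical trials," *Sequential Anal.*, 1982.

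Lorden, G., "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

Luby, M., Sinclair, A., and Zuckerman, D., "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, 1993.

## A Proofs

### A.1 Proof of Proposition 1

Condition on the policy's random seed and on the past. Each experiment is then conducted by some rule, so its expected cost is at least $C_\psi H_\psi^*$ times its success probability. Summing over experiments, the expected total cost is at least $\sum_\psi C_\psi H^*_\psi\,\mathbb P\{\text{success with }\psi\}$.

Success with ψ adds $\Delta_\psi$ to the loss, quitting adds $\bar R$, and never ending has infinite cost. Hence the expected loss is at least OPT. Conversely, quitting at once or repeating a nearly optimal rule approaches OPT. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Let $Z_1,Z_2,\dots$ be the observations. For a history x, write $M(x)=\mathbb E[\rho\mid x]$ for the conditional power. Put $M_u=M(Z_1,\dots,Z_u)$ and $L_u=M_u/p$.

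Let Q be the law of the τ observations conditioned on success. If ρ is symmetric, then M is symmetric, Q is exchangeable, and M/p is the density of Q on any set of coordinates.

**Lemma 1 (Counting).** *Let $T\in\{1,\dots,n\}$ be a stopping time with mean W.*

*(a) Every symmetric function g≥0 of n observations satisfies*
$$\mathbb E[g\,1\{T=n\}]\le\sqrt2\,\|g\|_2\,W/n.$$

*(b) If n=τ, ρ is symmetric, p>0 and K≥1, then*
$$\sum_{u=0}^{\tau-1}Q\{T>u,\ L_u\le K\}\le W(1+\log K).$$

*Proof.* For 0≤u<n, let $A_u$ be the event that T has not stopped after reading $Z_{n-u+1},\dots,Z_n$ in that order. Let $\mathcal G_u$ be generated by these observations, and let $N=\sum_u1_{A_u}$. Then $\mathbb EN=W$.

For v>u, the event $A_v$ requires T to survive $Z_{n-v+1},\dots,Z_{n-u}$. This requirement is independent of $\mathcal G_u$ and has probability $\mathbb P\{T>v-u\}$. Hence

$$\mathbb E\Big[\sum_{v>u}1_{A_v}\Bigm|\mathcal G_u\Big]\le W-1.$$

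Put $f(a)=\mathbb E(N-a)^+$. The event that $A_u$ is the j-th of $A_0,A_1,\dots$ to occur lies in $\mathcal G_u$. So for integers j≥1,

$$f(j)\le(W-1)\,\mathbb P\{N\ge j\}=(W-1)\big(f(j-1)-f(j)\big).$$

Thus $f(j)\le W(1-1/W)^j$. Since f is linear between integers,

$$f(a)\le We^{-a/W}\quad(a\ge0),\qquad \mathbb EN^2=2\int_0^\infty f\le2W^2. \tag{1}$$

(a) By symmetry, $\mathbb E[gN]=\sum_u\mathbb E[g1\{T>u\}]\ge n\,\mathbb E[g1\{T=n\}]$. Apply Cauchy–Schwarz and (1).

(b) Let N′≤N count those u for which $A_u$ occurs and the density of Q on $\mathcal G_u$ is at most K. By exchangeability, the sum in (b) equals $\mathbb E_QN'$.

The event that u is the j-th index counted lies in $\mathcal G_u$, and the density on it is at most K. Summing over u gives $Q\{N'\ge j\}\le K\,\mathbb P\{N\ge j\}$. Hence $\mathbb E_QN'\le a+Kf(a)$ for all a≥0. Take $a=W\log K$. ∎

**Upper bound.** Take K=1/p in Lemma 1(b). Since $L_u\le1/p$ always,

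$$\tau s(T)/p=\tau\,Q\{T=\tau\}\le\mathbb E_QT\le\big(1+\log(1/p)\big)\,\mathbb ET.$$

**Sharpness.** Let each subject respond with probability $p^{1/\tau}$, and let success mean that all respond. Abandoning at the first non-response gives s(T)=p and $\mathbb ET=(1-p)/(1-p^{1/\tau})$.

**The Z-test.** Let $X_t$ be the centered sum of unit-variance Gaussian outcomes, so that success means $X_\tau>z\sqrt\tau$. Put $\mu=z/\sqrt\tau$, fix a>0, and abandon when $\mu X_t-\mu^2t/2\le-a$.

The Gaussian law has decreasing mean residual life, so the mean overshoot is at most $\mu+\mu^2/2$. Wald's identity gives $\mathbb ET\le(a+\mu+\mu^2/2)/(\mu^2/2)$.

Given a successful endpoint, the monitored process is a sampled Brownian bridge with total variance parameter z² and endpoint above z²/2. It reaches −a with probability at most $e^{-a}$, so $s(T)\ge p(1-e^{-a})$. Let τ→∞ and then a→0. ∎

**Corollary 1.** The function $p(1+\log(1/p))$ is increasing on (0,1]. Apply the upper bound to each null experiment conditionally on the past, and sum. For sharpness, repeat the all-respond design with p=α until it succeeds. ∎

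### A.3 Proof of Proposition 2

**Parameters.** Let $J=\lceil\log_2\tau\rceil$ and $t_i=\lceil\tau2^{-i}\rceil$ for 0≤i≤J. Then $1=t_J<\dots<t_0=\tau$, $t_{i-1}\le2t_i$ and $t_i\le2\tau2^{-i}$. Set

$$w=\frac{\log k}{16},\qquad\omega_i=2^{-i/4},\qquad\Lambda_i=H\omega_i^3,\qquad\theta_i=\frac{w}{H\omega_i^2},\qquad N_i=\frac{8kH\omega_i}{w}.$$

Note that $\sum_i\omega_i<7$.

Draw independent data sets $D_0,\dots,D_{J-1}$, where $D_i$ has $\lceil N_i\rceil+t_i$ observations. Draw one more set $D_*$, which has the size and parameters of index 0. The total size is $O(Hk/\log k)$.

For a history x of length $|x|<t_a$, and for i<a or i=∗, let $\mathrm{Av}_{a,i}f(x)$ be the average of f(x,B) over $n_{a,i}=\lceil N_i/t_a\rceil$ disjoint blocks B of $D_i$, each of length $t_a-|x|$. Write $\mathbb E_B$ for expectation over a fresh block of that length, with the pilot held fixed.

**Construction.** Put $V_{-1}=0$ and define recursively

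$$\begin{aligned}
U_0&=\mathrm{Av}_{0,*}(H\rho)-3t_0,\\
V_i&=\max\{V_{i-1},\ \min(U_i,\Lambda_i)\},\qquad I_i=V_i-V_{i-1},\\
U_a&=\sum_{i<a}\mathrm{Av}_{a,i}I_i-3t_a\qquad(a\ge1).
\end{aligned}$$

The function $I_i$ depends only on $D_*,D_0,\dots,D_{i-1}$. It is therefore independent of the data $D_i$ over which it is averaged.

The learned rule first takes one observation. At time $t_a$ with a≥1 and history x, it abandons if $V_{a-1}(x)=0$. Otherwise it continues until time $t_j$, where j=j(x) is the smallest index with $V_j(x)=V_{a-1}(x)$. In that case

$$I_i(x)=0\ \ (j<i<a),\qquad\sum_{i\le j}I_i(x)=V_{a-1}(x)\le\min\{U_j(x),\Lambda_j\}. \tag{2}$$

The learner returns this rule if $U_J(\varnothing)>0$.

**Part (a).** For bounded X≥0 we have $\mathbb Ee^{\theta X}\le\exp(\theta\,\mathbb E[Xe^{\theta X}])$. Integrating Chernoff's bound shows that the average $\bar X$ of n independent copies satisfies

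$$\mathbb E\Big(\bar X-\mathbb E[Xe^{\theta X}]-\frac k{\theta n}\Big)^+\le\frac{e^{-k}}{\theta n}.$$

Apply this to each $I_i$, conditionally on the data defining it, and note that $k/(\theta_in_{a,i})\le t_a\omega_i/8$. The $\theta_i$ increase with i and $\theta_j\Lambda_j=w\omega_j$, so (2) gives $\sum_{i<a} I_ie^{\theta_iI_i}\le e^{w\omega_j}U_j$ whenever the rule continues. Consequently, for a≥1,

$$U_a(x)\le\mathbb E_B\big[1\{\text{continue}\}\,e^{w\omega_j}U_j(x,B)\big]-2t_a+\zeta_a(x),$$

where $\zeta_a\ge0$ and $\mathbb E\zeta_a(x)\le\tau e^{-k}$. In the same way, $U_0(x)\le e^wHM(x)-2t_0+\zeta_0(x)$.

Put $\beta_a=\exp(w+w\sum_{i<a}\omega_i)$ and $\beta=e^{8w}=\sqrt k$, so that $1\le\beta_a\le\beta$. Let $u_a(x)$ be the conditional mean of $H\rho1\{T=\tau\}-T/\beta$ when we continue from x until $t_a$ and then follow the learned rule. For a≥1,

$$u_a(x)\ge\mathbb E_B[1\{\text{continue}\}\,u_j(x,B)]-t_a/\beta,$$

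and $u_0(x)=HM(x)-t_0/\beta$.

Define $e_a=(U_a/\beta_a+t_a/\beta-u_a)^+$. On continuation we have $U_j>0$ and $e^{w\omega_j}/\beta_a\le1/\beta_j$. The preceding bounds therefore give

$$e_a(x)\le\zeta_a(x)+\sum_{i<a}\mathbb E_B\,e_i(x,B).$$

By induction, $\mathbb Ee_a(x)\le2^a\tau e^{-k}\le2\tau^2e^{-k}$ for every x. Since $\beta\le e^{k/2}$, Markov's inequality gives $e_J(\varnothing)\le1/\beta$ with probability at least 1−η. On this event, $U_J(\varnothing)>0$ implies $u_J(\varnothing)>0$, so the returned rule is βH-good.

**Part (b).** Put $c_0=10^7$, so that $H\ge c_0H^*\ge c_0\tau$. Rounding a nearly optimal rule up to the next $t_i$ gives a rule T with values in $\{t_i\}$ and $\mathbb ET\le4H^*s(T)$. Let $Y(x)=H\,\mathbb E[\rho1\{T=\tau\}\mid x]$. This is a martingale with initial value $y=Hs(T)\ge c_0\,\mathbb ET/4$.

Consider the following comparison plan, which does not depend on the pilot. It first commits until $t_J$. At time $t_a$ with a≥1, it stops if $T\le t_a$, in which case Y=0. Otherwise it commits until $t_i$, where i is the largest index below a with $\Lambda_i\ge Y(x)$. The index 0 always qualifies.

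Let Σ be the sum of $t_i$ over all commitments of the plan. The first commitment and those with i=a−1 have $t_i\le T$, so together they contribute at most 4T. Any other commitment has $Y(x)>\Lambda_{i+1}$, whence $t_i\le4\omega_iY(x)/c_0$. Each index is chosen at most once, at a stopping time. Optional stopping gives

$$\mathbb E\Sigma\le4\,\mathbb ET+28y/c_0\le44y/c_0.$$

At a history x where the plan commits until $t_a$, define

$$v(x)=Y(x)-3\,\mathbb E[\text{remaining part of }\Sigma\mid x],\qquad d(x)=\mathbb E\big(v(x)-U_a(x)\big)^+.$$

The remaining part includes $t_a$, and the expectation in d is over the pilot. Where the plan stops, set v=0.

Let $\gamma=10^{-3}$ and $\gamma_i=\gamma/(H\omega_i^2)$. Since $(z-b)^+\le z^2/(4b)$ for b>0, a variance bound gives

$$\sum_{i<a}\mathbb E\big(\mathbb E_B[I_i-\gamma_iI_i^2]-\mathrm{Av}_{a,i}I_i\big)^+\le\sum_{i<a}\frac1{4\gamma_in_{a,i}}\le\frac{t_a}\gamma.$$

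Write $V=V_{a-1}$. By (2), $\sum_{i<a}\gamma_iI_i^2\le\gamma_jV^2$ and $V\le H\omega_j^3$. Hence

$$\sum_{i<a}(I_i-\gamma_iI_i^2)\ge f(V),\qquad\text{where } f(V)=V-\gamma V(V/H)^{1/3}.$$

The function f is nonnegative, increasing and 1-Lipschitz on [0,H].

Suppose the plan commits until $t_i$ at x′=(x,B). Then $v(x')\le Y(x')\le\Lambda_i$ and $V(x')\ge\min\{U_i(x'),\Lambda_i\}^+$. Therefore

$$f(V(x'))\ge v(x')-\gamma\omega_iY(x')-\big(v(x')-U_i(x')\big)^+.$$

Since $v(x)=\mathbb E_Bv(x')-3t_a$, we obtain for a≥1

$$d(x)\le t_a/\gamma+\mathbb E_B\big[1\{\text{plan continues}\}\big(\gamma\omega_iY(x')+d(x')\big)\big].$$

For a=0, the same variance bound gives $d(x)\le t_0/\gamma+\gamma Y(x)$.

Unrolling the recursion and using optional stopping again,

$$d(\varnothing)\le\mathbb E\Sigma/\gamma+8\gamma y\le0.013\,y,\qquad v(\varnothing)\ge(1-132/c_0)\,y.$$

Thus $\mathbb P\{U_J(\varnothing)\le0\}\le d(\varnothing)/v(\varnothing)\le1/16$. ∎

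### A.4 Two lemmas on conditional power

In this subsection ρ is symmetric and p>0. Put $\lambda=\log(1/p)$ and $\varphi(y)=y\log y-y+1\ge0$.

Take a history x of length u with M(x)>0. Under Q, the remaining observations are exchangeable, and their relative entropy from the product law is $\log(1/M(x))$. Relative entropy from a product law is superadditive over disjoint blocks. So for a fresh block B of length b≤τ−u,

$$\mathbb E_B\,\varphi\!\left(\frac{M(x,B)}{M(x)}\right)\le\frac{\log(1/M(x))}{\lfloor(\tau-u)/b\rfloor}. \tag{3}$$

The first lemma says that very early abandonment is unnecessary.

**Lemma 2 (Patience).** *Let T be a rule with mean W and $s(T)\ge2pW/\tau$. For integers 1≤b≤d≤τ/2, there is a rule T′≥b with*

$$\frac{s(T')}{\mathbb ET'}\ge\Big(1-\frac d\tau\Big)\Big(1-4\sqrt{\lambda/\lfloor d/b\rfloor}\Big)\frac{s(T)}W.$$

*Proof.* Put n=τ−d. Within one real experiment, simulate consecutive attempts of T∧n, each starting where the previous one ended. Continue until an attempt ends at a time σ≥b. If that attempt has length n, set T′=τ. Otherwise set T′=σ. Note that σ≤b−1+n<τ.

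Let $u_i$ indicate that an attempt starts just after observation i. Put $\nu=\sum_{0\le i<b}u_i$ and $\bar\nu=\mathbb E\nu$. The renewal property gives $\mathbb E\nu^2\le2\bar\nu^2$. Since $T'\le\sigma\tau/n$, Wald's identity gives $\mathbb ET'\le\bar\nu W\tau/n$.

Let x and z be independent samples of lengths n and b, and let $\chi(x)=1\{T\ge n\}$. An attempt of length n≥b is necessarily the last one. By symmetry of M,

$$s(T')=\mathbb E\Big[\chi(x)\sum_{i<b}u_i(z)\,M(x,z_1,\dots,z_i)\Big].$$

For fixed x, the process $(M(x)-M(x,z_1,\dots,z_i))^+$ is a submartingale in i. Apply Doob's L² inequality, the bound $((1-y)^+)^2\le2\varphi(y)$, and (3). They show that the maximum of this process has second moment at most $8M(x)^2\log(1/M(x))/\lfloor d/b\rfloor$. Cauchy–Schwarz in z now gives

$$s(T')\ge\bar\nu\;\mathbb E\Big[\chi M_n\Big(1-4\sqrt{\log(1/M_n)/\lfloor d/b\rfloor}\Big)\Big].$$

Under the probability measure proportional to $\chi M_n$, the mean of $1/M_n$ is at most

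$$\frac{\mathbb E\chi}{\mathbb E[\chi M_n]}\le\frac{2W/\tau}{s(T)}\le\frac1p.$$

By Jensen's inequality, the mean of $\sqrt{\log(1/M_n)}$ under that measure is at most $\sqrt\lambda$. The claim follows from $\mathbb E[\chi M_n]\ge s(T)$; it is trivial if its right side is negative. ∎

The second lemma limits how often a rule can see very high conditional power early on.

**Lemma 3 (No early windfall).** *If λ≥20 and t≤τ/2, then every rule T with mean W satisfies*

$$Q\{T\ge t,\ L_t>p^{-1/4}\}\le\frac{10W}\tau\Big(2+\log(2S)+\frac{2St}\tau\Big).$$

*Proof.* Use the chain rule for relative entropy, then (3) with b=1, then $y\log(1/y)\le1$. This gives

$$\mathbb E\varphi(L_{T\wedge t})\le\sum_{u<t}\frac{\mathbb E[1\{T>u\}L_u\log(1/(pL_u))]}{\tau-u}\le\frac2\tau\big(\lambda\,\mathbb E_Q[T\wedge t]+W\big).$$

For $y>p^{-1/4}$ we have $\varphi(y)\ge\lambda y/5$. So the probability in the lemma is at most $(10/\tau)(\mathbb E_Q[T\wedge t]+W)$.

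Let $q_u=Q\{T>u,\ L_u>2S\}$, so that $q_0=0$. For u≥1, consider the rule that completes the experiment on this event and otherwise stops at T∧u. Its success probability is at least $pq_u$, and its mean is at most $W+\tau q_u/(2S)$. By the definition of S,

$$q_u\le SW/\tau+q_u/2,\qquad\text{that is,}\qquad q_u\le2SW/\tau.$$

Together with Lemma 1(b) for K=2S, this yields $\mathbb E_Q[T\wedge t]\le W(1+\log(2S))+2StW/\tau$. ∎

### A.5 Proof of Proposition 3

**Construction.** In this subsection, set ε=η/100, h=H/τ and ℓ=log h. The learner declines without sampling unless both h and τ exceed a large threshold depending only on η.

Let $m=\lceil\tau/\ell^2\rceil$, and let t=Jm be the largest multiple of m not exceeding 2ετ. Then ετ≤t≤2ετ and J≤ℓ².

*Stage 1.* Draw r=⌈εh⌉ independent blocks $B_1,\dots,B_r$ of length τ−t. For a history x of length t, put

$$g(x)=\frac1r\sum_i\rho(x,B_i),\qquad\Gamma(x)=\min\big\{\Lambda,\ \big((1-\varepsilon)Hg(x)-A\tau\big)^+\big\},$$

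where $\Lambda=\tau h^{1/3}$ and $A=1+\varepsilon^{-2}\log(4\varepsilon^{-9})$. Both functions are symmetric in x.

*Stage 2.* For each j<J, draw $n=\lceil h^{5/6}\rceil$ fresh blocks of length m. Put $\hat V_J=\Gamma$. Working backwards, let $\hat Q_j(x)$ be the average of $\hat V_{j+1}(x,B)$ over the j-th set of blocks, minus (1+ε)m, and put $\hat V_j=\hat Q_j^+$.

Let $\hat T$ be the first time jm with 1≤j<J and $\hat Q_j\le0$, or t if there is none. The learned rule completes the experiment if $\hat T=t$ and Γ>0. Otherwise it abandons at $\hat T$. The learner returns this rule if $\hat Q_0\ge\varepsilon m$. The pilot has at most (r+n)τ≤ηH observations.

**Accuracy of Stage 2.** Fix Γ. For a stopping time T with values in {m,2m,…,t}, define

$$\mathrm{val}(T)=\mathbb E[\Gamma1\{T=t\}]-(1+\varepsilon)\,\mathbb ET.$$

Let $Q_j$ be given by the same recursion with exact expectations, so that $Q_0=\max_T\mathrm{val}(T)$.

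All values $Q_j^+$ lie in [0,Λ]. Each layer therefore adds at most $\Lambda/\sqrt n$ to the mean absolute error, and $\mathbb E|\hat Q_j(x)-Q_j(x)|\le J\Lambda/\sqrt n$ for every x. A wrong decision at x loses $|Q_j(x)|\le|\hat Q_j(x)-Q_j(x)|$. Summing over the decisions,

$$\mathbb E\big[\,|\hat Q_0-Q_0|+Q_0-\mathrm{val}(\hat T)\big]\le J^2\Lambda/\sqrt n\le\tau\ell^4h^{-1/12}\le\varepsilon^2m.$$

By Markov's inequality, both of the following hold with probability at least 1−ε:

$$\text{a rule is returned}\ \Rightarrow\ \mathrm{val}(\hat T)\ge0,\qquad Q_0\ge2\varepsilon m\ \Rightarrow\ \text{a rule is returned}. \tag{4}$$

**Part (a).** For fixed x, the count rg(x) is binomial with mean rM(x). Since $e^\varepsilon-1\le\varepsilon/(1-\varepsilon)$, Chernoff's bound gives

$$\mathbb P\{(1-\varepsilon)Hg(x)-HM(x)>a\tau\}\le e^{-\varepsilon^2a}\qquad(a\ge0).$$

Let $\xi=\big((1-\varepsilon)Hg-HM_t-(A-1)\tau\big)^+$, which is symmetric. Integrating the tail bound,

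$$\mathbb E\|\xi\|_2^2\le2\tau^2\varepsilon^{-4}e^{-\varepsilon^2(A-1)}=\varepsilon^5\tau^2/2.$$

So with probability at least 1−ε we have $\sqrt2\|\xi\|_2\le\varepsilon^2\tau\le\varepsilon t$.

Where Γ>0, we have $HM_t-\tau\ge\Gamma-\xi$. By Lemma 1(a) with horizon t, and by (4), a returned rule T satisfies

$$Hs(T)-\mathbb ET\ \ge\ \mathbb E[(\Gamma-\xi)1\{\hat T=t\}]-\mathbb E\hat T\ \ge\ \mathrm{val}(\hat T)\ \ge\ 0.$$

Lemma 1 holds for every stopping time, so it applies although $\hat T$ and ξ come from the same pilot.

**Part (b).** Below, o(1) denotes a quantity that tends to zero as S→∞ with η fixed, uniformly in everything else.

Theorem 1 gives $p\le e^{1-S}$. For large S it also gives $h\ge1/(pS)\ge p^{-1/2}$, so λ≤2ℓ. Since τ≥S, the learner does not decline at the outset. Put $y=H/H^*=hpS\ge1+\eta$.

*A comparison rule.* We claim that some rule T, with values among the multiples of m and τ and with mean W≥m, satisfies

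$$Hs(T)\ge(1-4\varepsilon)\,yW. \tag{5}$$

Start from a rule with $s(T)/\mathbb ET\ge(1-\varepsilon)/H^*$. If m=1, we are done. Otherwise m≤2τ/ℓ², and we apply Lemma 2 with b=⌈m/ε⌉ and d=⌊ετ⌋. Here $d/b\ge\varepsilon^2\ell^2/8$, so the lemma preserves a fraction (1−ε)(1−o(1)) of the ratio. Rounding the resulting rule up multiplies its mean by at most 1+ε. This proves (5).

*Its estimated value.* Let $\chi=1\{T\ge t\}$, so that $\mathbb E[\chi M_t]\ge s(T)$. As a function of Hg, Γ is 1-Lipschitz. Hence

$$\Gamma\ge(1-\varepsilon)HM_t-H|g-M_t|-\min\{HM_t,A\tau\}-HM_t1\{HM_t>\Lambda\}.$$

We bound the three subtracted terms after multiplying by χ and taking expectations.

Since $\mathbb E\|g-M_t\|_2^2\le p/r$, with probability at least 1−ε we have $H\|g-M_t\|_2\le\tau\sqrt{hp}/\varepsilon$. Also $\|\min\{HM_t,A\tau\}\|_2\le\tau\sqrt{Ahp}$. By Lemma 1(a), the first two terms contribute at most

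$$\frac{\sqrt2}{\varepsilon}\Big(\frac1\varepsilon+\sqrt A\Big)W\sqrt{y/S}=o(1)\,yW.$$

Because $h\le p^{-9/8}$, the event $HM_t>\Lambda$ implies $L_t>h^{-2/3}/p\ge p^{-1/4}$. By Lemma 3 and $Hp=\tau y/S$, the third term contributes at most

$$10yW\Big(\frac{2+\log(2S)}S+4\varepsilon\Big)=(40\varepsilon+o(1))\,yW.$$

For large S, these bounds and (5) give

$$\mathbb E[\Gamma\chi]\ge(1-46\varepsilon)(1+\eta)W\ge(1+3\varepsilon)W.$$

So $Q_0\ge\mathrm{val}(T\wedge t)\ge2\varepsilon m$, and a rule is returned by (4). The three exceptional events have total probability at most 3ε≤η. ∎

### A.6 Proofs of Theorems 2 and 3

Call one pass through Algorithm 1 a *round*, and let $B_{\rm end}$ be the value of B in the last round. We use three facts.

**Runs.** A run with allowance H≥τ uses at most 5H observations. If its rule is H-good, Wald's identity bounds the expected number used by H times the probability that the run succeeds. A failed run uses at least 4H observations, so a good run succeeds with probability at least 3/4.

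**Totals.** The values of B over all rounds sum to at most $(1+\varepsilon)B_{\rm end}/\varepsilon$. The forgone reward, which is $\Delta_\psi$ or $\bar R$, is at most $B_{\rm end}$.

**Termination.** Suppose $B^*\ge B_0$, and every round with $B\ge B^*$ ends the process with conditional probability at least 1/2. Then

$$\mathbb EB_{\rm end}\le(1+\varepsilon)B^*\sum_{i\ge0}2^{-i-1}(1+\varepsilon)^i=\frac{1+\varepsilon}{1-\varepsilon}B^*. \tag{6}$$

We have $\mathrm{OPT}\ge B_0$. If $\mathrm{OPT}=\bar R$, then $B^*=\mathrm{OPT}$ is admissible in (6). Otherwise fix a design attaining OPT, and drop its subscript.

**Theorem 2.** In one round the pilot costs at most $c\kappa Bk/\log k$. Runs of rules that are not $\sqrt kH_\psi$-good cost at most $|\Psi|\eta\cdot5\sqrt kB\le\sqrt kB$ in expectation. Good runs cost at most $\sqrt k\,\mathbb EB_{\rm end}$ in expectation over the whole process, because at most one run succeeds. The expected loss is therefore at most $c\kappa(k/\log k)\,\mathbb EB_{\rm end}$.

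If $B\ge10^7\,\mathrm{OPT}$, then $H\ge10^7H^*$. The optimal design then yields a good rule with probability at least 7/8, so the round ends the process with probability at least (7/8)(3/4)>1/2. Apply (6). ∎

**Theorem 3.** A good run in step (c) has expected cost at most $B-\Delta_\psi$ times its success probability. So these runs and the forgone reward together contribute at most $\mathbb EB_{\rm end}$.

The other expected costs, per design and round, are at most δB in step (a), 6δB in step (b), and δB+δ·5B in step (c). Summed over designs, they are at most 13ε²B. Hence

$$\mathbb E[\text{loss}]\le\big(1+13\varepsilon(1+\varepsilon)\big)\,\mathbb EB_{\rm end}.$$

It remains to choose $B^*$. Note that if δH≥2τ/p, step (a) conducts at least 1/p experiments and succeeds with probability at least 1−1/e.

(i) Let $S_*=\max\{7,S_0(1/8)\}$ and $B^*=2S_*\mathrm{OPT}/\delta$. For $B\ge B^*$ we have $\delta H\ge2S_*H^*$. If δH≥2τ/p, step (a) suffices.

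Otherwise $S=\tau/(pH^*)>S_*$. Theorem 1 then gives $p\le e^{-6}$, so $\delta H<2\tau/p\le\tau p^{-9/8}$. By Proposition 3, step (b) succeeds with probability at least (7/8)(3/4). Now (6) gives (i).

(ii) Choose $S_1\ge S_0(\delta)$ so large that, by Theorem 1, $S\ge S_1$ forces $p^{-1/8}\ge2/\delta$. Let $B^*=(1+\delta)\mathrm{OPT}$. For $B\ge B^*$ we have $H\ge(1+\delta)H^*$.

If $H\le\tau p^{-9/8}$, step (c) succeeds with probability at least (1−δ)(3/4)>1/2. Otherwise δH≥2τ/p, and step (a) suffices. Now (6) gives (ii). ∎

### A.7 Proof of Theorem 4

**Part (i).** Let r be the largest integer with $(8r)^{8r+1}\le\tau$, so that r=Θ(log τ / log log τ). Take unit cost and reward R≥rτ.

An outcome encodes a *label* and an independent *flag*. The label is uniform on {1,…,τ}. The flag equals a hidden value $j^*\in\{1,\dots,\tau\}$ with probability 1/τ, equals each other value in that set with probability 1/(8rτ), and is 0 otherwise. An experiment succeeds if some later flag equals the label of its first observation.

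The oracle continues only when the first label is $j^*$. This rule has $\mathbb ET\le2$ and $s(T)\ge1/(2\tau)$, so OPT≤4τ.

Now draw $j^*$ uniformly, fix any policy, and consider the first rτ observations. Let $Y_u$ count the flags equal to $j^*$ among the first u. Let $a_u$ be the label that the u-th flag would have to match, left undefined if that observation starts an experiment or the policy has ended. Then $a_u$ is determined before observation u.

Use as a reference law the one in which every nonzero flag has probability 1/(8rτ). Under it, $a_u$ is independent of $j^*$. The likelihood ratio of the first u−1 observations is at most $(8r)^{Y_{u-1}}$. Hence

$$\mathbb P\{a_u=j^*,\ Y_{u-1}\le8r\}\le(8r)^{8r}/\tau.$$

Also $\mathbb P\{Y_{r\tau}>8r\}\le1/8$ by Markov's inequality. So the probability of any match within rτ observations is at most

$$\frac18+r\tau\Big(\frac1{8r\tau}+\frac1\tau\cdot\frac{(8r)^{8r}}\tau\Big)\le\frac38.$$

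Without a match, the policy either quits or takes more than rτ observations, and its loss is at least rτ. For some $j^*$, the expected loss is therefore at least $5r\tau/8\ge(5r/32)\,\mathrm{OPT}$.

**Part (ii).** Take K disjoint populations, each with one design of horizon 2, unit cost and common reward R≥K. Success means that at least one of the two binary outcomes is 1. Outcomes are fair coin flips in one uniformly chosen population and are always 0 in the others. Then OPT≤8/3.

Fix the policy's seed and feed it only zeros. Let $n_i$ be the number of its first K observations taken from population i. The probability that the policy sees a 1 within K observations is at most $K^{-1}\sum_in_i/2\le1/2$. If it sees none, its loss is at least K. So for some choice of population, the expected loss is at least $K/2\ge(K/6)\,\mathrm{OPT}$. ∎
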